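\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lem}{Lemma}[section]
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\GaP}{\Gamma\mathrm{P}}

\title{An Elementary Proof of Tensor Sparsity\\ under Hierarchical Gamma Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the hierarchical Gamma tensor process of Tillinghast, Wang and Zhe is almost surely sparse. Here sparsity means that the sampled entries fill a vanishing fraction of the tensor spanned by their nodes. Instead of summing over the atoms of the Gamma processes, we cut the location space into small cells and count the empty ones. This count is conditionally binomial, and the theorem follows from three one-line variance bounds. The proof needs no L\'evy measure, no Campbell formula and no imported limit theorem. It covers any number of location and sociability factors at once. The same count also shows that a $K$-mode tensor with size parameter $\alpha$ has density $O((\log\log\alpha)^{-K})$ almost surely.
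\end{abstract}

\section{Introduction}

A tensor records interactions among several kinds of objects, for example which reader borrowed which book from which library. In such data, few of the possible combinations ever occur, and their share tends to fall as objects are added. A prior over tensors should reproduce this behavior. \citet{twz} built one from hierarchical Gamma processes (H$\Gamma$Ps). Their main theoretical result is that, almost surely, the number of entries diverges while the proportion of present entries tends to zero.

However, their proof has many parts. It writes the expected number of nodes as a sum over atoms, evaluates the sum by Campbell's theorem, and refers to \citet{tz} for the passage to an almost sure bound. The entries are controlled by the strong law of large numbers and a Poisson limit lemma of \citet{cf}. Divergence has its own argument, and several sociability factors require a further appeal to superposition. The hierarchy also makes the sum over atoms delicate, because the lower Gamma processes have an atomic base measure (see Appendix~\ref{app:rate}).

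To avoid these steps, we work only with the masses of fixed sets. Specifically, we compute the probability that a region contains no node of a sampled entry, by applying the Laplace transform of the Gamma distribution twice. The formula shows both that disjoint cells are empty independently, given the other modes, and that each cell is unlikely to be empty. Hence nearly every cell holds a node, however small the cells are, and the number of nodes per unit volume diverges. The number of entries per unit volume stays bounded, and sparsity follows. The complete proof is Appendix~\ref{app:proof}, which relies only on the three facts in the next section.

\section{Background}

\noindent\textbf{Notation and Settings.} We fix integers $K\ge2$ and $R_1,R_2\ge1$: the numbers of modes, location factors and sociability factors. Lebesgue measure on $[0,\infty)^{R_1}$ is written $\lambda$. All sets are Borel.

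\medskip
\noindent\textbf{Gamma and Poisson Measures.} A Gamma process $G\sim\GaP(\mu)$ has independent masses on disjoint sets, and $G(B)$ is Gamma distributed with shape $\mu(B)$ and rate one. For $\mu(B)<\infty$ and $s\ge0$,
\begin{equation}
\EE[G(B)]=\operatorname{Var}[G(B)]=\mu(B),\qquad \EE[e^{-sG(B)}]=(1+s)^{-\mu(B)}. \label{eq:gamma}
\end{equation}
A Poisson random measure $T\sim\mathrm{PRM}(\mu)$ is defined in the same way with Poisson masses, so
\begin{equation}
\EE[T(B)]=\operatorname{Var}[T(B)]=\mu(B),\qquad \PP(T(B)=0)=e^{-\mu(B)}. \label{eq:poisson}
\end{equation}
In both cases $\mu$ may have atoms.

\medskip
\noindent\textbf{Summable Second Moments.} For random variables $X_n,Y_n$ and constants $b_n>0$,
\begin{equation}
\sum\nolimits_n \frac{\EE[(X_n-Y_n)^2]}{b_n^2}<\infty
\quad\Longrightarrow\quad X_n=Y_n+o(b_n)\;\;\text{a.s.} \label{eq:l2}
\end{equation}
Indeed, the series $\sum_n (X_n-Y_n)^2/b_n^2$ has finite mean. It therefore converges almost surely, and its terms tend to zero. No independence is needed.

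\section{Model}

\subsection{The H$\Gamma$P Tensor Process}

We recall the construction of \citet{twz}. Independently for each mode $1\le k\le K$, draw
\begin{equation}
L_k\sim\GaP(\lambda),\qquad W_{k,1},\ldots,W_{k,R_2}\mid L_k\;\overset{\text{iid}}{\sim}\;\GaP(L_k). \label{eq:hgp}
\end{equation}
The atoms of $L_k$ are the nodes of mode $k$, and we identify each node with its location. Given all these measures, draw
\begin{equation}
T\sim\mathrm{PRM}(A),\qquad A=\sum\nolimits_{r=1}^{R_2}W_{1,r}\times\cdots\times W_{K,r}. \label{eq:prm}
\end{equation}
The tensor of size parameter $\alpha>0$ is the restriction of $T$ to $([0,\alpha]^{R_1})^K$. Its law is given by \eqref{eq:hgp} and \eqref{eq:prm} with $\lambda$ restricted to $[0,\alpha]^{R_1}$. As in the original proof, almost sure limits in $\alpha$ refer to these restrictions of a single process.

The \emph{entries} of this tensor are its distinct points, and $N^\alpha$ is their number. A node of mode $k$ is \emph{active} if it is the $k$-th coordinate of an entry, and $D_k^\alpha$ is the number of such nodes. Both counts are nondecreasing in $\alpha$. The result of \citet{twz} consists of two statements, whose numbering we keep.

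\begin{lem}\label{lem:1}
Almost surely, $N^\alpha<\infty$ for every $\alpha>0$, and $N^\alpha\to\infty$ as $\alpha\to\infty$.
\end{lem}

The active nodes span a tensor with $\prod_k D_k^\alpha$ positions. The main statement compares $N^\alpha$ with this size.

\begin{lem}\label{lem:2}
Almost surely, $\displaystyle\lim_{\alpha\to\infty}\frac{N^\alpha}{\prod_{k=1}^K D_k^\alpha}=0$.
\end{lem}

Both are proved in Appendix~\ref{app:proof}. The condition $K\ge2$ is implicit in the original statement and is necessary, since $N^\alpha=D_1^\alpha$ when $K=1$.

\subsection{Node Distribution and Rate}

Letting the cells shrink in the proof gives more precise information.

\begin{lem}\label{lem:3}
Let $S_r=\prod_{j\ne k}W_{j,r}([0,\alpha]^{R_1})$. Given the measures $W_{j,r}$ with $j\ne k$, the count $D_k^\alpha$ is Poisson with mean $\alpha^{R_1}\log\big(1+\sum_r\log(1+S_r)\big)$. Moreover, the ratio in Lemma~\ref{lem:2} is $O\big((\log\log\alpha)^{-K}\big)$ almost surely.
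\end{lem}

This is proved in Appendix~\ref{app:rate} and is not used for the first two lemmas.

\section{Related Work}

Sparse random graphs generated by completely random measures were introduced by \citet{cf}. \citet{tz} carried the construction over to tensors, and \citet{twz} added the hierarchy. We keep the outline of these proofs, which bound the nodes from below and the entries from above. Conditioning on the weights of a node's possible partners, so that a Laplace exponent governs the node count, also comes from this line of work. For general exchangeable graphs, \citet{vr} characterized the dense case, and \citet{cr} obtained almost sure growth rates from Palm calculus and variance bounds. For tensors with one level of Gamma processes, \citet{wang} used concentration inequalities to bound the density by $O((\log\alpha)^{-K})$ with high probability.

Another route passes through L\'evy measures. \citet[Theorem~2.3 and Lemma~3.1]{cd} show that hierarchies such as \eqref{eq:hgp} are completely random vectors of infinite activity. \citet[Proposition~4 of the arXiv version]{tmc} prove sparsity for graphs driven by such vectors, assuming finite means. To obtain Lemma~\ref{lem:2} in this way, one needs both results and an extension from graphs to $K$ modes. Our proof needs none of the three.

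The individual tools we use are known. The nested logarithm in Lemma~\ref{lem:3} is the Laplace exponent of a subordinated Gamma process \citep[Example~2.7]{cd}. Deducing independence from void probabilities and then counting occupied cells is the idea of the classical proof of R\'enyi's characterization of the Poisson process; see \citet{renyi} and \citet[Section~3.4]{kingman}. Combining second moments along a subsequence with monotonicity is a standard way to prove strong laws. Iterated-logarithm growth is also known for the number of clusters in a hierarchical Dirichlet process \citep[see][]{ffp}. Our contribution is to observe that cells of a fixed size already suffice for sparsity, so that the atoms and their weights never have to be analyzed.

\section{Conclusion}

We have proved almost sure sparsity of the H$\Gamma$P tensor process, for all $K\ge2$ and $R_1,R_2\ge1$, from one void probability and three variance bounds. The argument uses only elementary properties of the Gamma, Poisson and binomial distributions.

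\appendix
\section*{Appendix}

\section{Proof of Lemmas 3.1 and 3.2}\label{app:proof}

Let $Q_n=[0,2^n]^{R_1}$ and $V_n=\lambda(Q_n)=2^{nR_1}$, so that $\sum_n 1/V_n<\infty$. Write $N_n$ and $D_{k,n}$ for the counts $N^\alpha$ and $D_k^\alpha$ at $\alpha=2^n$. By \eqref{eq:gamma} and conditioning on $L_k$, the mass $W_{k,r}(Q_n)$ has mean $V_n$ and variance $\EE[L_k(Q_n)]+\operatorname{Var}[L_k(Q_n)]=2V_n$. Thus \eqref{eq:l2} gives, for all $k$ and $r$,
\begin{equation}
W_{k,r}(Q_n)=V_n+o(V_n)\quad\text{a.s.} \label{eq:mass}
\end{equation}

\subsection{Proof of Lemma 3.1}

We have $N_n\le T(Q_n^K)$. Since the modes are independent, $\EE[T(Q_n^K)]=\EE[A(Q_n^K)]=R_2V_n^K$. Hence almost surely every $N_n$ is finite, and by monotonicity so is every $N^\alpha$. Divergence follows from $N_n\ge D_{1,n}$ and Step~1 below, which does not use this lemma. \qed

\subsection{Proof of Lemma 3.2}

\noindent\textbf{Step 1.} We show that $D_{k,n}/V_n\to\infty$ a.s. By symmetry, take $k=1$. Let $\Fcal$ be the $\sigma$-field generated by the measures $W_{j,r}$ with $j\ge2$, and put
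\[
S_{r,n}=\prod\nolimits_{j=2}^K W_{j,r}(Q_n),\qquad q_n=\Big(1+\sum\nolimits_r\log(1+S_{r,n})\Big)^{-1}.
\]
Since $K\ge2$, \eqref{eq:mass} gives $q_n\to0$ a.s.

Call $B\subseteq Q_n$ \emph{empty} if $T(B\times Q_n^{K-1})=0$. We integrate out $T$ by \eqref{eq:poisson}, and then the $W_{1,r}$ and $L_1$ in turn by \eqref{eq:gamma}. As mode $1$ is independent of $\Fcal$, this yields
\begin{equation}
\PP(B\text{ is empty}\mid\Fcal)
=\EE\big[e^{-\sum_r S_{r,n}W_{1,r}(B)}\,\big|\,\Fcal\big]
=\EE\big[e^{-L_1(B)\sum_r\log(1+S_{r,n})}\,\big|\,\Fcal\big]
=q_n^{\lambda(B)}. \label{eq:void}
\end{equation}

Fix an integer $m\ge1$. Partition $Q_n$ into $mV_n$ cells of volume $1/m$, and let $Z_n$ count the empty cells. By \eqref{eq:void} applied to their union, any $i$ given cells are all empty with conditional probability $(q_n^{1/m})^i$. So, given $\Fcal$, the cells are empty independently and $Z_n\sim\mathrm{Binomial}(mV_n,q_n^{1/m})$. In particular,
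\begin{equation}
\EE\big[(Z_n-mV_nq_n^{1/m})^2\big]\le mV_n. \label{eq:binom}
\end{equation}
Now \eqref{eq:l2} and $q_n\to0$ give $Z_n=o(V_n)$ a.s. Each nonempty cell contains an active node, so
\[
D_{1,n}\ge mV_n-Z_n=(m-o(1))V_n\quad\text{a.s.}
\]
This holds simultaneously for all integers $m\ge1$, and therefore $D_{1,n}/V_n\to\infty$ a.s. \emph{In every mode, the number of active nodes per unit volume diverges.}

\medskip
\noindent\textbf{Step 2.} By \eqref{eq:poisson}, $\EE\big[(T(Q_n^K)-A(Q_n^K))^2\big]=\EE[A(Q_n^K)]=R_2V_n^K$. Applying \eqref{eq:l2} and then \eqref{eq:mass},
\[
N_n\le T(Q_n^K)=\sum\nolimits_r\prod\nolimits_k W_{k,r}(Q_n)+o(V_n^K)=(R_2+o(1))V_n^K\quad\text{a.s.}
\]
\emph{The number of entries per unit volume of $Q_n^K$ stays bounded.}

\medskip
Finally, let $2^n\le\alpha<2^{n+1}$. Monotonicity and the two steps give, almost surely as $\alpha\to\infty$,
\begin{equation}
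\frac{N^\alpha}{\prod_k D_k^\alpha}\le\frac{N_{n+1}}{\prod_k D_{k,n}}
=2^{KR_1}\,\frac{N_{n+1}}{V_{n+1}^K}\,\prod_{k=1}^K\frac{V_n}{D_{k,n}}\longrightarrow0. \label{eq:final}
\end{equation}
This proves the lemma. \qed

\section{Proof of Lemma 3.3}\label{app:rate}

Take $k=1$. The derivation of \eqref{eq:void} applies to any cube $[0,\alpha]^{R_1}$, with $q=(1+\sum_r\log(1+S_r))^{-1}$ in place of $q_n$. Put $V=\alpha^{R_1}$ and partition the cube into $M=\ell^{R_1}$ equal subcubes. Given $\Fcal$, the number of nonempty subcubes is $\mathrm{Binomial}(M,1-q^{V/M})$, and this law tends to $\mathrm{Poisson}(V\log(1/q))$ as $\ell\to\infty$. The same number equals $D_1^\alpha$ for all large $\ell$, because there are finitely many active nodes. This proves the first claim.

For the rate, take $m=n$ in \eqref{eq:binom}. Since $\sum_n n/V_n<\infty$, \eqref{eq:l2} gives
\[
D_{1,n}/V_n\ge n\big(1-q_n^{1/n}\big)-o(1)\quad\text{a.s.}
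\]
By \eqref{eq:mass}, $1/q_n\sim R_1R_2(K-1)\,n\log2$. Hence $\log(1/q_n)\sim\log n$, and the right-hand side above is $(1+o(1))\log n$. The same holds in every mode, so the bound in \eqref{eq:final} is $O((\log n)^{-K})=O((\log\log\alpha)^{-K})$. \qed

\medskip
\noindent\textbf{Remark.} For $R_1=R_2=1$, Step~1 in the arXiv version of \citet{twz} gives the conditional mean of $D_k^\alpha$ as
\[
\alpha\int_0^\infty(1-e^{-wS_1})\,w^{-1}e^{-w}\,\mathrm{d}w=\alpha\log(1+S_1).
\]
By Lemma~\ref{lem:3}, the correct value is $\alpha\log(1+\log(1+S_1))$. The integral counts the jumps of the lower Gamma process separately. Because its base measure $L_k$ is atomic, many jumps share a location and form a single node. The sparsity statement itself is unaffected, as Appendix~\ref{app:proof} shows.

\end{document}
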